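# Inconsistency of Exact Post-Detection Inference for Trend Filtering, and a Rate-Optimal Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals computed after trend filtering are often long, and the usual remedy is to condition on less of the detector's output. We show that, for polynomial order $r\ge1$, the difficulty is not confined to rare samples. Given the solution path, every valid interval for standard contrasts is typically at least of order $\sqrt n$ standard errors long. At a fixed penalty $\lambda$ and order $r\ge2$, no interval with exact conditional coverage is consistent for the size of a non-degenerate, off-centre change. This holds even when the change is detected consistently and one conditions only on its detection. The uniformly most powerful unbiased selective test then has limiting power below one, and we compute the limit. We next construct a conservative interval with finite-sample coverage given the same event. Its expected length is $O(\lambda/n^{r+1})$, which can be as small as $\sqrt{\log n/n}$, and we prove a matching lower bound.

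## 1 Introduction

A change point analysis usually ends with two questions: where did the signal change, and by how much? We study them in the model
$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with independent $N(0,\sigma^2)$ errors. For piecewise polynomial signals of order $r$, the first question can be answered by trend filtering (Kim et al., 2009; Tibshirani, 2014). One may use the knots of the fit at a given penalty, follow the dual solution path (Tibshirani and Taylor, 2011), or use the PRUTF modification of that path (Mehrizi and Chenouri, 2020).

The second question concerns a parameter chosen by the data. Post-selection inference handles this by requiring coverage conditional on the selection (Lee et al., 2016; Fithian et al., 2014). Hyun et al. (2018) developed such inference along the trend filtering path, and Duy and Takeuchi (2022) at a fixed penalty. Mehrizi and Chenouri (2021) developed it for PRUTF.

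The resulting intervals can have infinite expected length (Kivaranovic and Leeb, 2021). A common response is to condition only on the selection of the target (Liu et al., 2018; Jewell et al., 2022; Chen et al., 2023). The global and local procedures of Mehrizi and Chenouri (2021) bring this idea to piecewise polynomials. Finiteness of the expected length at fixed $n$, however, does not tell us whether the interval for a real change shrinks as data accumulate.

In this paper we show that it often does not, and we determine the best attainable length. The mechanism is simple. The estimated location of a change in a derivative fluctuates over about $\sqrt n$ grid points. Conditioning on its exact value therefore fixes one linear combination of the data to within $n^{-1/2}$ standard deviations. Unless the change lies at the centre of the design, the estimate of its size is correlated with that combination.

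The closest earlier result is that of Ota (2026) for the lasso with Gaussian design in proportional dimensions. There, exact intervals are $\sqrt n$ standard errors long, the truncated law is nearly uniform, and conservative intervals can be much shorter. The narrow truncation comes from a number of selected variables proportional to $n$, and the conditioning is on the whole active set. In our setting it arises from a single, consistently detected change, and it survives conditioning on the target alone. Azaïs et al. (2020) studied a different effect of fine grids on selective tests. Our description of the detected knots follows the thin-grid theory of Duval and Peyré (2015a,b), and we prove the quantitative version that we need.

### 1.1 Summary

The results are as follows.

- For every $r\ge1$ and every bounded signal, conditioning on the first step of the path destroys almost all information in one direction. The lower bound applies to all valid intervals and all stopping rules (Theorem 1).
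- At a fixed penalty and for $r\ge2$, exact intervals for the size of a change are inconsistent under polyhedron, local and global conditioning. Under polyhedron conditioning, so are all valid intervals. For a single change whose location is conditioned on only to within $h$ grid points, the exact length has order $1/h$ (Theorem 2).
- For every $r\ge1$ and every signal of moderate variation, exact intervals lose a polynomial factor under global conditioning (Theorem 3).
- Under global conditioning, a new interval has finite-sample validity and attains the optimal length $\lambda/n^{r+1}$ (Theorem 4).

Section 2 fixes notation. Sections 3 and 4 give the negative results for the path and for a fixed penalty. Section 5 presents the optimal interval, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $P_f$ for the law of $y$ in (1), and $|\mathcal I|$ for the length of an interval. The matrix $\Pi$ projects onto the orthogonal complement of the polynomials of degree at most $r$. Positive constants $c,C$ do not depend on $n$, and $O(\cdot)$ for a vector refers to its norm. The order $r\ge1$, the level $\alpha$ and the known $\sigma$ are fixed.

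### 2.2 Trend Filtering and Its Dual

Let $D$ be the $m\times n$ matrix of differences of order $r+1$, where $m=n-r-1$. The estimate is
$$\hat f=\arg\min_{f}\ \tfrac12\|y-f\|^2+\lambda\|Df\|_1. \tag{2}$$
Its change points, or knots, form the support $\hat{\boldsymbol\tau}$ of $D\hat f$, and their signs form $\hat{\mathbf s}$.

For $1\le i\le m$, define $X_i$ by $\Pi X_i=X_i$ and $DX_i=n^{-r-1/2}e_i$. Put $X_i=0$ for other integers, and define $X_\theta$ for real $\theta$ by linear interpolation. Let
$$\dot X_i=n(X_{i+1}-X_i),\qquad \ddot X_i=n(\dot X_i-\dot X_{i-1}).$$
The continuous analogue of $X_{nt}$ is $\chi(t)\in L^2[0,1]$, the residual of $(\cdot-t)_+^r/r!$ after projection onto polynomials of degree at most $r$.

Set $L=\lambda n^{-r-1/2}$, $\hat\beta=n^{r+1/2}D\hat f$, $R=y-\hat f$ and $u_i=\langle X_i,R\rangle$. The solution of (2) is characterized by
$$\Pi y=\sum_i\hat\beta_iX_i+R,\qquad |u_i|\le L,\qquad u_i=L\operatorname{sign}\hat\beta_i\ \text{ if }\hat\beta_i\ne0. \tag{3}$$
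Equivalently, $R$ is the projection of $y$ onto the convex set
$$\mathcal K=\{v:\ v=\Pi v,\ \max_i|\langle X_i,v\rangle|\le L\}.$$

### 2.3 Conditioning Events and Contrasts

Let $E\subseteq\mathbb R^n$ have positive measure. An interval $\mathcal I$ for $\eta^Tf$ is *valid given $E$* if
$$P_f(\eta^Tf\in\mathcal I\mid E)\ge1-\alpha\qquad\text{for all }f\in\mathbb R^n.$$
It is *exact* if equality holds for all $f$. Truncated Gaussian intervals are exact, and so are the optimal unbiased intervals of Fithian et al. (2014).

A *polyhedron* event has the form $\{\hat{\boldsymbol\tau}=M,\hat{\mathbf s}=\mathbf s\}$. The *global* event is $E_\tau=\{\tau\in\hat{\boldsymbol\tau}\}$. A *local* event also specifies the neighbours of $\tau$, so it is a subset of $E_\tau$. For an integer $h\ge1$, let $E_{\tau,h}$ be the event that $(\tau-h,\tau+h)$ contains a knot. Thus $E_{\tau,1}=E_\tau$.

Trend filtering represents a change lying between grid points by two adjacent knots. We therefore measure its size by the total jump of the $r$-th derivative in the least squares fit with knots $\tau$ and $\tau+1$. For $r=1$, this is the difference between the slopes of lines fitted separately on the two sides. This estimate equals $\eta_\tau^Ty$, where $\eta_\tau=p_\tau/\sqrt n$ and $p_\tau\in\operatorname{span}(X_\tau,X_{\tau+1})$ satisfies $\langle p_\tau,X_\tau\rangle=\langle p_\tau,X_{\tau+1}\rangle=1$. We call $\eta_\tau$ the *jump contrast*.

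If $\tau/n\to t\in(0,1)$, its standard error has order $n^{-1/2}$. Appendix A.1 shows that
$$p_\tau=\|p_\tau\|^2X_\tau+g_n\dot X_\tau,\qquad g_n\to g(t)=\frac{2(4r^2-1)(r!)^2(2t-1)}{\{t(1-t)\}^{2r}}. \tag{4}$$
The function $g$ vanishes only at $t=1/2$.

## 3 Inference Along the Solution Path

Both the dual path algorithm and PRUTF begin by selecting the maximizer $\hat\tau_1$ of $|\langle X_i,y\rangle|$ and its sign $\hat s_1$. The polyhedra of Hyun et al. (2018) and of Mehrizi and Chenouri (2021) fix this pair. That alone has the following consequence.

**Theorem 1.** *Let $r\ge1$ and $K,\epsilon>0$. There is $c=c(r,K,\epsilon)>0$ such that the following holds for all large $n$. Partition $\mathbb R^n$ into countably many Borel cells, on each of which $(\hat\tau_1,\hat s_1)$ is constant. Assign to each cell a contrast $\eta$ and an interval $\mathcal I$ that is valid given that cell. Then, whenever $\|f\|_\infty\le K\sigma$,*
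$$P_f\Big(|\mathcal I|\ge c\,\sigma\sqrt n\,|\langle\eta,\dot X_{\hat\tau_1}\rangle|\Big)\ge1-2\alpha-\epsilon .$$

The proof is in Appendix A.2.

**Example 1.** After one step, the segment contrast of Hyun et al. (2018) is proportional to $X_{\hat\tau_1}$. If $\hat\tau_1/n\to t\in(0,1)\setminus\{1/2\}$, then $\langle X_{\hat\tau_1},\dot X_{\hat\tau_1}\rangle$ has a nonzero limit. The lower bound is then of order $\sqrt n$ standard errors.

For $r=1$, the window contrast compares the means of the $H$ observations on each side of the change. When the windows fit in the sample and $H=o(n)$, we have $\sqrt n|\langle\eta,\dot X_{\hat\tau_1}\rangle|\to1$. The lower bound is a constant multiple of $\sigma$, although the standard error is $\sigma\sqrt{2/H}$.

## 4 Limits of Exact Post-Detection Inference

### 4.1 Spline Signals

We now fix the penalty and consider a setting in which detection succeeds. Let $f_i=F(i/n)$, where $F$ is a fixed $C^{r-1}$ piecewise polynomial of degree $r$. Its $r$-th derivative jumps by $\delta_j\neq0$ at points $0<t_1<\dots<t_J<1$, and we put $s_j=\operatorname{sign}\delta_j$.

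Let $p_\infty\in L^2[0,1]$ be the element of least norm for which $V(t)=\langle\chi(t),p_\infty\rangle$ satisfies $V(t_j)=s_j$ and $V'(t_j)=0$ for all $j$.

**Assumption A.** *The order is $r\ge2$. We have $|V(t)|<1$ for $t\notin\{t_1,\dots,t_J\}$, and $V''(t_j)\ne0$ for all $j$. The penalty satisfies $C_0\sqrt{\log n}\le L=o(\sqrt n)$ for a sufficiently large $C_0=C_0(F,r,\sigma)$.*

The requirement on $V$ is the non-degenerate source condition of Duval and Peyré (2015a). For $J=1$ it holds on an open interval of locations around $1/2$, and for $r=2$ that interval contains $[1/4,3/4]$ (Appendix A.1).

Under Assumption A, with probability tending to one, each change produces one knot or two adjacent knots at $nt_j+o(n)$, and there are no others (Lemma 2). Call an event *typical* if its probability is at least $n^{-J-1}$. There are at most $(2n)^J$ signed knot sets of the kind just described. Hence, with probability tending to one, the observed polyhedron event is typical, and so is every event containing it.

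**Theorem 2.** *Suppose Assumption A holds, $\tau/n\to t_j\ne1/2$, and $1\le h=o(\sqrt{n/\log n})$. Let $E\subseteq E_{\tau,h}$ be typical and let $x_n\to x\in\mathbb R$. Put*
$$\vartheta=\eta_\tau^Tf,\qquad \ell=\sigma^2|g(t_j)|/|\delta_j| .$$

*(a) Suppose $J=1$ or $x/\delta_j>-1/2$. Every interval for the jump contrast that is exact given $E$ satisfies*
$$\liminf_{n}P_f(\vartheta+x_n/h\in\mathcal I\mid E)\ge(1-\alpha)e^{-2|x|/\ell}.$$

*(b) Suppose $J=1$. Then $\vartheta=\delta_1+O(L^2/n)$. For $E=E_{\tau,h}$, let $H_n(x)$ be the truncated Gaussian distribution function at the observed $\eta_\tau^Ty$, computed with mean $\vartheta+x/h$. Conditionally on $E$, and jointly for finitely many $x\ne0$,*
$$H_n(x_n)\ \xrightarrow{d}\ \frac{e^{xU/\ell}-e^{-x/\ell}}{e^{x/\ell}-e^{-x/\ell}},\qquad U\sim{\rm U}(-1,1).$$

*(c) Suppose $h=1$ and $E=\{\hat{\boldsymbol\tau}=M,\hat{\mathbf s}=\mathbf s\}$, with $\tau-1\notin M$. Every interval for the jump contrast that is valid given $E$ satisfies*
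$$\liminf_nP_f(\vartheta+x_n\in\mathcal I\mid E)\ge(1-\alpha)e^{-|x|/\ell}.$$

The proof is in Appendices A.3 and A.4.

Take $J=h=1$. By part (a), an exact interval covers each wrong value, including zero, with probability bounded away from zero. By part (b), the whole sample is asymptotically worth one draw from a truncated exponential distribution.

Since $H_n$ is monotone, part (b) also shows that $h|\mathcal I|$ has a positive, finite limit in distribution for the equal-tailed interval. For exact inference, precision about the location is thus paid for directly in precision about the size.

**Example 2.** Let $J=h=1$ and $\delta_1>0$. The uniformly most powerful unbiased test of $\vartheta\le0$ given $E_\tau$ is the one-sided truncated Gaussian test (Fithian et al., 2014). Part (b) with $x_n=-\vartheta$ gives its limiting power:
$$\frac1{2k}\log\{1+\alpha(e^{2k}-1)\},\qquad k=\frac{\delta_1}{\ell}=\frac{\rm SNR}{2(2r-1)\,t_1(1-t_1)\,|2t_1-1|}.$$
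Here ${\rm SNR}=\lim\|\Pi f\|^2/(n\sigma^2)$. For $r=2$, $t_1=1/3$, ${\rm SNR}=1$ and $\alpha=0.05$, the limit is about $0.38$. The ordinary $z$-statistic meanwhile grows like $\sqrt n$.

**Remark 1.** The choice of contrast matters. At a fixed penalty, adding a multiple of $X_\tau$ with the sign of the knot leaves all knots unchanged, so the one-knot projection contrast is not truncated in this way. Its target, however, differs from the true jump to first order in the localization error. The jump contrast removes that first-order term.

### 4.2 Arbitrary Signals

The next result needs neither a spline signal nor a non-degeneracy condition, and it includes $r=1$. Define
$$B=1+n^{r+1/2}\|Df\|_1,\qquad S=\sqrt{\log n/n},\qquad \kappa_n=B\,(S/B)^{1/(2r)}.$$
Up to constants, $B-1$ is the total size of the changes, measured in standard errors.

**Theorem 3.** *Let $r\ge1$, and let $L\ge C_0\sqrt{\log n}$ for a sufficiently large $C_0(r,\sigma)$. Consider any sequence of signals with $\kappa_n\to0$. Suppose $\tau/n\to t\in(0,1)\setminus\{1/2\}$, $E\subseteq E_\tau$ and $P_f(E)\ge n^{-2}$. There is $c>0$ such that every interval for the jump contrast that is exact given $E$ satisfies*
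$$\liminf_nP_f\big(\sqrt n\,|\mathcal I|\ge c/\kappa_n\ \big|\ E\big)\ge1-4\alpha .$$

The proof is in Appendix A.5. For $r=1$, the loss is a factor $B^{-1/2}(n/\log n)^{1/4}$. Ignoring logarithms, the interval is longer than the change itself whenever the change is below $n^{1/6}$ standard errors.

## 5 Rate-Optimal Global Post-Detection Inference

Exactness confines the analysis to a line through the data, and near the data that line meets $E_\tau$ in a tiny set. Away from the line, $E_\tau$ is much larger, because it allows additional knots elsewhere. The following procedure uses this freedom. One perturbation plants an extra knot. A second is chosen so that a positive combination of the two points along the contrast. The detected change points are not altered or randomized.

**Algorithm 1.** The inputs are a detected knot $\tau$ and a contrast $\eta$ determined by $\tau$. We take $\|\eta\|=1$ and rescale the output otherwise.

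1. Fix a smooth $\Psi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals one on $[1/3,2/3]$. For integers $0\le a<b\le m$, put $\psi_i=\Psi\{(i-a)/(b-a)\}$ and $\zeta_{ab}=n^{r+1/2}D^T\psi$. Let $\Gamma$ consist of the multiples of $n^{-2r-4}$ in $[0,n]$.

2. Form the probes
$$v=sL(\kappa\zeta_{ab}+X_k),\qquad v^\pm=\gamma(\pm L\eta-\omega v)$$
for all $a<b$, $1\le k\le m$, $s=\pm1$, and $\kappa,\omega,\gamma\in\Gamma$ with $\gamma>0$. Let $\mathcal N$ be their total number, and put
$$Q(v)=\|v\|^2/2+\sigma^2\log(2\mathcal N/\alpha).$$

3. Call a pair $(v,v^\pm)$ admissible if both $y+v$ and $y+v^\pm$ have a knot at $\tau$. Let $K_\pm$ be the smaller of
$$K_0=2^{r+1}\lambda+\sigma\sqrt{2\log(2/\alpha)}\qquad\text{and}\qquad\min_{\text{admissible pairs}}\frac{\omega Q(v)+Q(v^\pm)/\gamma}{L},$$
where an empty minimum is infinite.

4. Report $\mathcal I_\tau=[\eta^Ty-K_-,\ \eta^Ty+K_+]$.

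**Theorem 4.**

*(a) For every $n$, $r$ and $\lambda>0$, the interval $\mathcal I_\tau$ is valid given $E_\tau$.*

*(b) Under Assumption A, for any nonzero contrasts $\eta^{(1)},\dots,\eta^{(m)}$ assigned in advance to the possible knots,*
$$\mathbb E_f\Big[\max_{\tau\in\hat{\boldsymbol\tau}}\frac{|\mathcal I_\tau|}{\|\eta^{(\tau)}\|}\Big]\le CL$$
*for all large $n$, where $C$ does not depend on the contrasts. For contrasts of norm $O(n^{-1/2})$, the expected length is thus $O(\lambda/n^{r+1})$.*

*(c) Suppose also that $L=o(n^{1/10})$, that $\tau/n\to t_j\ne1/2$, and that $E\subseteq E_\tau$ is typical. There is $c>0$ such that every interval for the jump contrast that is valid given $E$ satisfies*
$$\liminf_nP_f\big(|\mathcal I|\ge c\,\lambda/n^{r+1}\ \big|\ E\big)\ge1-2\alpha .$$

The proof is in Appendix A.6. At $L=C_0\sqrt{\log n}$, the optimal length for the jump contrast is $\sqrt{\log n/n}$. Exact intervals for the same parameter, given the same event, do not shrink at all.

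When there are several changes, part (b) applies to $\eta=n^rD^T\phi$, where $\phi$ is a smooth plateau around $\tau$, of width proportional to $n$, that avoids the other changes. For this contrast, $\eta^Tf$ is exactly $\delta_j$.

**Remark 2.** All lower bounds remain true when $\sigma$ is unknown. Algorithm 1 keeps its validity and its rate if $\sigma$ is replaced by a fixed upper bound. Theorems 1, 2(c) and 4(c) use coverage only at $f$ and at piecewise polynomial perturbations of $f$. Restricting the model to piecewise polynomials therefore does not avoid them.

**Remark 3.** The number of probes is polynomial in $n$, but large. Searching any subset, even one chosen from the data, gives a valid interval if $\mathcal N$ is unchanged. The proof identifies good pairs by a one-dimensional root search. We have not optimized the constants or studied numerical performance.

## 6 Discussion

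For the size of a change in a derivative, consistency after trend filtering requires more than conditioning on the target alone. One must also either coarsen the location or give up exact coverage. Theorems 2 and 4 give the resulting length for each choice.

The sharp results concern the estimator (2), orders $r\ge2$, and signals satisfying Assumption A. For $r=1$ we have proved only the lower bounds of Theorems 1 and 3. The optimal length for a fixed piecewise linear signal at a fixed penalty remains open. For PRUTF, our results cover conditioning on the path but not global conditioning. We have also not determined the optimal length under local conditioning, or whether Theorem 4(c) extends to all $L=o(\sqrt n)$.

## Appendix A

### A.1 Preliminary Facts

**Limits.** Put $\phi_{i,k}(l)=\binom{l-i-1}{k}1\{l>i\}$ for $k\ge0$, and $\phi_{i,-1}=e_i$. Pascal's rule gives
$$X_i=n^{-r-1/2}\Pi\phi_{i,r},\qquad \dot X_i=-n^{-r+1/2}\Pi\phi_{i+1,r-1},\qquad \ddot X_i=n^{-r+3/2}\Pi\phi_{i+1,r-2}. \tag{A.1}$$
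Identify $v\in\mathbb R^n$ isometrically with the step function equal to $\sqrt n\,v_l$ on $((l-1)/n,l/n]$. Then $X_i-\chi(i/n)$ and $\dot X_i-\chi'(i/n)$ tend to zero uniformly in $i$. For $r\ge2$, so does $\ddot X_i-\chi''(i/n)$. For every $r\ge1$, (A.1) gives
$$\|X_i\|_\infty\le Cn^{-1/2},\qquad \|\ddot X_i\|\le\|\ddot X_i\|_1\le C\sqrt n.$$

**The constant $g$.** Write $\pi=t(1-t)$. Expansion in Legendre polynomials shows that $\|\chi(t)\|^2$ is a polynomial of degree at most $4r+2$. It is symmetric about $1/2$, and near $1$ it equals $(1-t)^{2r+1}/\{(2r+1)(r!)^2\}+O\{(1-t)^{2r+2}\}$. Hence
$$\|\chi\|^2=\frac{\pi^{2r+1}}{(2r+1)(r!)^2},\qquad\langle\chi,\chi'\rangle=\frac{\pi^{2r}(1-2t)}{2(r!)^2}.$$
The function $-\chi'$ is the order $r-1$ version of $\chi$ with its $r$-th Legendre component removed. Rodrigues' formula therefore gives
$$\|\chi'\|^2=\frac{\pi^{2r-1}}{(r!)^2}\Big\{\frac{r^2}{2r-1}-(2r+1)\pi\Big\}.$$
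The Gram determinant of $(\chi,\chi')$ is $\pi^{4r}/\{4(4r^2-1)(r!)^4\}$. The off-diagonal entry of the inverse Gram matrix is thus $g(t)$, which proves (4).

**Assumption A for one change.** Take $s_1=1$. Since $V^{(r+1)}=(-1)^{r+1}p_\infty$, the function $V$ is the unique $C^{2r-1}$ spline of degree $2r+1$ with knot $t_1$ that vanishes to order $r+1$ at $0$ and $1$ and has $V(t_1)=1$, $V'(t_1)=0$. For $t_1=1/2$ and $x=2t-1$, these conditions are met by
$$V=(2r+1)\int_{|x|}^1(z^2-x^2)^r\,dz.$$
This function decreases strictly in $|x|$ from one to zero and has negative second derivative at $x=0$. As $V$ depends continuously on $t_1$ in $C^2$, the condition persists near $1/2$.

For $r=2$, consider a side of length $b$. Put $a=1-b$, and let $z\in[0,1]$ be the relative distance from the boundary. The characterization is satisfied by
$$V=10z^3-15z^4+6z^5-\frac{10(1-3ab)}{3a^2}\,z^3(1-z)^2 .$$
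The first three terms increase from zero to one, and $V''(t_1)<0$. For $a\in[1/4,3/4]$, the subtracted term lies between $0$ and $(70/3)(108/3125)<1$. The condition follows.

**Test vectors.** For smooth $\psi$ with compact support in $(0,1)$, let $\zeta[\psi]=n^{r+1/2}D^T\{\psi(i/n)\}_{i\le m}$. Then $\langle X_i,\zeta[\psi]\rangle=\psi(i/n)$. If the support lies in an interval of length $b\ge1/n$ bounded away from the endpoints, then $\|\zeta[\psi]\|\le C\sqrt b\,\|\psi^{(r+1)}\|_\infty$.

**Inequalities.** Since $R$ is a projection onto a convex set, $\hat f$ is 1-Lipschitz in $y$, and
$$\|R-q\|^2\le\langle y-q,R-q\rangle\qquad(q\in\mathcal K). \tag{A.2}$$
Primes will denote quantities computed from a second data vector $y'$. By (3),
$$\|R'-R\|^2+\sum_i\hat\beta_i(u_i-u_i')\le\langle y'-y,R'-R\rangle, \tag{A.3}$$
and every term of the sum is nonnegative. Finally, if $k$ maximizes $|\langle X_i,v\rangle|$, then the first differences change sign at $k$. Hence
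$$|\langle\dot X_{k-1},v\rangle|+|\langle\dot X_k,v\rangle|=|\langle\ddot X_k,v\rangle|/n. \tag{A.4}$$

The next lemma records two standard arguments. The first is a two-point comparison. The second is the completeness argument used in selective inference by Fithian et al. (2014) and Hoff and Tokdar (2025).

**Lemma 1.** *(a) Let $G(y)=\langle v,y\rangle+b$ be nonnegative on $E$, let $\nu\ge0$, and put $f'=f-\nu\sigma^2v$. Every interval valid given $E$ satisfies*
$$P_f(\eta^Tf'\in\mathcal I\mid E)\ge(1-\alpha)\,\mathbb E_f(e^{-\nu G}\mid E).$$

*(b) Let $\eta=p/\sqrt n$, $T=\langle p,y-f\rangle$ and $\varsigma^2=\sigma^2\|p\|^2$. Let $\mu$ be the conditional law of $y$, under $P_f$, on a line parallel to $p$. If $\mathcal I$ is exact given $E$, then for each $\Delta$ and almost every line,*
$$\int_{E\cap\{\eta^Tf+\Delta/\sqrt n\,\notin\,\mathcal I\}}e^{\Delta T/\varsigma^2}d\mu=\alpha\int_Ee^{\Delta T/\varsigma^2}d\mu .$$

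*Proof.* (a) The density of $P_{f'}(\cdot\mid E)$ with respect to $P_f(\cdot\mid E)$ is $e^{-\nu G}/\mathbb E_f(e^{-\nu G}\mid E)$. Its numerator is at most one.

(b) The function $1_E\,(1\{\eta^Tf+\Delta/\sqrt n\notin\mathcal I\}-\alpha)$ has mean zero under every $f'$ with $\langle p,f'-f\rangle=\Delta$. The component of $y$ orthogonal to $p$ is complete and sufficient for this family. The conditional mean therefore vanishes on almost every line. ∎

### A.2 Proof of Theorem 1

By scaling, take $\sigma=1$. On each cell, $G=-\hat s_1\langle\dot X_{\hat\tau_1},y\rangle$ is linear and nonnegative. Apply Lemma 1(a) with $\nu=c\sqrt n$ and average over the cells. The interval contains both $\eta^Tf$ and $\eta^Tf'$ with probability at least
$$(1-\alpha)\,\mathbb E_fe^{-c\sqrt nG}-\alpha.$$
These two points are $c\sqrt n|\langle\eta,\dot X_{\hat\tau_1}\rangle|$ apart. It remains to show that $\sqrt nG=O_P(1)$, uniformly in $f$.

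For $r\ge2$, (A.4) gives $\sqrt nG\le C\|y\|/\sqrt n$, which suffices.

For $r=1$, (A.1) and (A.4) give $\sqrt nG\le-\hat s_1(\Pi y)_{\hat\tau_1+1}$. We have $\|\Pi f\|_\infty\le CK$ and $\|\varepsilon-\Pi\varepsilon\|_\infty=o_P(1)$. We must therefore bound $-\hat s_1\varepsilon_{\hat\tau_1+1}$ from above.

For each $\tau$ and $k\le\sqrt n$, define $\psi^{\tau,k}\in\mathbb R^m$ as follows. It equals $i(1-i/k)_+^2$ at distance $i$ from $\tau$ towards the farther end of the sample, and it is zero on the other side. It is nondecreasing in $k$ and vanishes for $k=1$. Taking second differences gives
$$D^T\psi^{\tau,k}=e_{\tau+1}+\xi^{\tau,k},\qquad\|\xi^{\tau,k}\|\le Ck^{-1/2}.$$
Thus $v=v^{\tau,l}=D^T(\psi^{\tau,2^{l+1}}-\psi^{\tau,2^l})$ has norm at most $C2^{-l/2}$.

Consider the event
$$\{\hat\tau_1=\tau,\ \hat s_1=s,\ s\langle\varepsilon,v\rangle\le-x\|v\|\},$$
and translate it by $sxv/\|v\|$. This multiplies the Gaussian density by at least $e^{x^2/2}$. It leaves $\langle X_i,y\rangle$ unchanged at $i=\tau$ and for $|i-\tau|>2^{l+1}$. Hence the event has probability at most $e^{-x^2/2}P_f(|\hat\tau_1-\tau|\le2^{l+1})$.

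Take $x=x_0+2\sqrt l$ and sum over $\tau$, $s$ and $l$. The union of these events has probability at most
$$Ce^{-x_0^2/2}\sum_l2^le^{-2l}\le Ce^{-x_0^2/2}.$$
Outside this union, telescoping up to the largest power of two $k_*\le\sqrt n$ yields
$$-\hat s_1\varepsilon_{\hat\tau_1+1}\le C\sum_l2^{-l/2}(x_0+2\sqrt l)+\max_\tau|\langle\varepsilon,\xi^{\tau,k_*}\rangle|\le C(x_0+1)+o_P(1).\qquad∎$$

### A.3 Structure of the Fit

Assumption A is in force in this section and the next. Define
$$N(v)=\max_i\max\{|\langle X_i,v\rangle|,|\langle\dot X_i,v\rangle|,|\langle\ddot X_i,v\rangle|\}\le C\|v\|.$$
Suppose $v\in\mathcal K$ and $\langle X_k,v\rangle=sL$ for some $|k-\tau|<h$ and $s=\pm1$. Then (A.4) gives
$$|\langle\dot X_\tau,v\rangle|+|\langle X_\theta,v\rangle-sL|\le3N(v)h/n\qquad(|\theta-\tau|\le h). \tag{A.5}$$
We also use Taylor's formula: $X_{i+nx}-X_i-x\dot X_i$ is a combination of the $\ddot X_k$ with total absolute weight at most $x^2+|x|/n$.

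Put $i_j=\lfloor nt_j\rfloor$ and $A_j=\delta_j\sqrt n$. The nonzero entries of $Df$ lie within $r+1$ of the $i_j$. They are $O(n^{-r})$, and the $j$-th group sums to $\delta_jn^{-r}$. Hence
$$\Pi f=\sum_jA_jX_{i_j}+O(n^{-1/2}).$$

Let $\bar P$ project onto the span of the $2J$ vectors $X_{i_j},\dot X_{i_j}$. Their limits are linearly independent, because they have distinct singularities. Within this span, let $w_j$ be the dual basis vector corresponding to $\dot X_{i_j}$, and let $\bar p$ satisfy $\langle\bar p,X_{i_j}\rangle=s_j$ and $\langle\bar p,\dot X_{i_j}\rangle=0$ for all $j$. These vectors converge, and $\bar p\to p_\infty$.

Choose disjoint closed intervals $W_j\subset(0,1)$, centred at $t_j$, on which $s_jV>0>s_jV''$. Call $v$ *peaked* if $N(v-L\bar p)\le2\rho L$. For a small fixed $\rho$ and large $n$, uniform convergence gives two properties of every peaked $v$:

- $|\langle X_i,v\rangle|<L$ outside $\bigcup_jnW_j$;
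- $s_j\langle X_i,v\rangle$ is positive and strictly concave on $nW_j$.

A peaked $v=\Pi v$ therefore belongs to $\mathcal K$ if each of these concave sequences equals $L$ at two adjacent indices. Also, if $R$ is peaked, then
$$\Pi\hat f=\sum_j\hat a_jX_{\theta_j},\qquad s_j\hat a_j\ge0,\quad\theta_j\in nW_j. \tag{A.6}$$
When $\hat a_j\ne0$, the knots in $nW_j$ are $\lfloor\theta_j\rfloor$ and $\lceil\theta_j\rceil$.

Let $\psi_j$ be a smooth cutoff equal to one on $W_j$ and zero on the other $W_k$. For $\tau/n\to t_j$, the *two test vectors* are $\zeta[\psi_j]$ and $\zeta[(\cdot-\tau/n)\psi_j]$. They have bounded norms. Their inner products with (A.6) are $\hat a_j$ and $\hat a_j(\theta_j-\tau)/n$. Their inner products with $aX_\tau+b\dot X_\tau$ are $a$ and $b$.

**Lemma 2.** *There is $\rho_1>0$ such that, for large $n$ and uniformly over $y=f+\xi$ with $N(\xi)\le2\rho_1L$,*
$$N(R-L\bar p)\le\rho L,\qquad\hat a_j=A_j+O(L),$$
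$$A_j(\theta_j-i_j)/n=\langle w_j,\xi-L\bar p\rangle+O(L^{3/2}n^{-1/4}). \tag{A.7}$$
*On this set, $\theta_j$ is continuous in $y$.*

*Proof.* Put $q=(\Pi-\bar P)y+L\bar p$. For small $\rho_1$,
$$N(q-L\bar p)\le CN(\xi)+o(1)\le\rho L/2.$$
Since $\langle X_i,q\rangle=s_jL$ at $i=i_j,i_j+1$, we have $q\in\mathcal K$. Moreover, $\Pi y-q=\sum_j(a_jX_{i_j}+b_j\dot X_{i_j})$, where
$$a_j=A_j+O(L),\qquad b_j=\langle w_j,\xi-L\bar p\rangle+O(n^{-1/2})=O(L).$$

Set $\theta_j^0=i_j+nb_j/a_j$. Taylor's formula gives
$$\Pi y-q=\sum_ja_jX_{\theta_j^0}+O(L^2/\sqrt n),\qquad s_j\langle X_{\theta_j^0},q\rangle\ge L-CL^3/n.$$
Also $s_j\langle X_{\theta_j^0},R\rangle\le L$. With $d=\|R-q\|$, inequality (A.2) yields $d^2\le C(L+d)L^2/\sqrt n$. Thus $d\le CL^{3/2}n^{-1/4}=o(L)$, which proves the first claim.

Now apply the two test vectors, with $\tau=i_j$, to $\Pi\hat f=\Pi y-q+O(d)$. We obtain $\hat a_j=a_j+O(d)$ and $\hat a_j(\theta_j-i_j)/n=b_j+O(d)$. Replacing $\hat a_j$ by $A_j$ in the second relation costs $O(L^2/\sqrt n)$, which proves (A.7). Continuity follows because $\hat f$ is continuous and $\hat a_j\neq0$. ∎

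Let $\mathcal G=\{N(\varepsilon)\le\rho_1L\}$. For large $C_0$, a union bound gives $P_f(\mathcal G^c)\le e^{-c_*L^2}$, with $c_*>0$ independent of $C_0$. We take $C_0$ so large that $e^{-c_*L^2/4}=o(n^{-J-r-1})$.

**Lemma 3.** *Suppose $\tau/n\to t_j\ne1/2$, $\delta_j>0$ and $h\le\sqrt n$. Write $p=p_\tau$. Let $y\in\mathcal G\cap E_{\tau,h}$ and $y'=y+zp$, with $|z|\le n/h$. The following hold uniformly for large $n$.*

*(i) If $y'$ has a positive knot in $(\tau-h,\tau+h)$, then $R'$ is peaked, $|\theta_j'-\tau|<h$, and*
$$g_nz=A_j(\theta_j'-\theta_j)/n+o(h/\sqrt n).$$

*(ii) If $y'$ has a negative knot there, then $z\|p\|^2\le-A_j+CL$, and $J\ge2$.*

*Proof.* Let $d=\|R'-R\|$, so that $N(R')\le C(L+d)$.

(i) By (4), (A.3) and (A.5), $d^2\le C|z|(L+d)h/n$. Hence $d\le C\sqrt L$, and then $d^2\le C|z|Lh/n$. In particular, $R'$ is peaked. Apply the test vectors to $\Pi(\hat f'-\hat f)=zp+O(d)$. This gives $\hat a_j'=\hat a_j+z\|p\|^2+O(d)$ and
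$$g_nz=A_j(\theta_j'-\theta_j)/n+O\{(L+|z|)h/n+d\}.$$
Since $g_n$ is bounded away from zero and $|\theta_j'-\theta_j|<2h$, it follows that $|z|\le Ch/\sqrt n$. Then $d\le Ch\sqrt L\,n^{-3/4}$, and the remainder is $o(h/\sqrt n)$.

(ii) Here (A.5) gives $\langle p,R'-R\rangle=-2L\|p\|^2+O\{(L+d)h/n\}$. The sum in (A.3) is at least $\hat a_j\{2L-C(L+d)h/n\}$. Therefore
$$d^2+2L(\hat a_j+z\|p\|^2)\le C(L+d).$$
It follows that $\hat a_j+z\|p\|^2\le C$, which proves the inequality.

Suppose now that $J=1$. Let $P_\tau$ project onto $\operatorname{span}(X_\tau,\dot X_\tau)$, and put $q=R-P_\tau R-Lp$. By (A.5), $q=R-2Lp+o(1)$. Since $p-\bar p\to0$, the vector $-q$ is peaked. Its inner products with $X_\tau$ and $X_{\tau+1}$ equal $L$, so $q\in\mathcal K$.

The vector $\Pi y'-q$ is a combination of $X_{\theta_1},X_\tau,\dot X_\tau$ with coefficients $O(n/h)$. Use (A.2), and apply (A.5) to both $R'$ and $q$. With $d'=\|R'-q\|$, we get $d'^2\le C(L+d')$, so $d'\le C\sqrt L$. Thus $-R'$ is peaked, and $\Pi\hat f'=\hat a'X_{\theta'}$ with $\hat a'<0$ and $|\theta'-\tau|<h$.

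Finally, $\Pi(\hat f'-\hat f)=(z+2L)p+O(\sqrt L)$. The first test vector gives
$$\hat a'=\hat a_1+(z+2L)\|p\|^2+O(\sqrt L)=O(n/h).$$
The second then gives $z+2L=O(\sqrt L)$. Hence $\hat a'=\hat a_1+O(\sqrt L)>0$, a contradiction. ∎

### A.4 Proof of Theorem 2

By symmetry, assume $\delta_j>0$. Typicality implies $P_f(\mathcal G\mid E)\to1$.

**(a)** Put $\Delta=x_n\sqrt n/h$. Consider a line parallel to $p=p_\tau$ that meets $E\cap\mathcal G$ at a point $y_0$. In the notation of Lemma 1(b), $|T(y_0)|\le CL$. Define
$$\Lambda=\exp[\Delta\{T-T(y_0)\}/\varsigma^2].$$

Let $E^+$ consist of the points of $E$ on this line that fall under Lemma 3(i), relative to $y_0$. It contains every point of $E\cap\mathcal G$ on the line. Over $E^+$, the statistic $T$ varies by at most $\{2+o(1)\}\|p\|^2A_jh/(n|g_n|)$. Hence $\log\Lambda$ varies there by at most $2|x|/\ell+o(1)$.

Any other point of $E$ on the line has either $|T|\ge cn/h$, or $J\ge2$ and $T\le-A_j+CL$. By the assumption on $x$, both cases give $|T-\Delta|\ge|\Delta|+c\sqrt n$. The Gaussian tail bound yields
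$$\int_{E\setminus E^+}\Lambda\,d\mu\le2\exp\frac{\Delta^2+C|\Delta|L-(|\Delta|+c\sqrt n)^2}{2\varsigma^2}\le e^{-c'n}. \tag{A.8}$$
Lemma 1(b) now implies
$$\mu(E\cap\{\vartheta+x_n/h\in\mathcal I\})\ge(1-\alpha)e^{-2|x|/\ell-o(1)}\mu(E\cap\mathcal G)-Ce^{-c'n}.$$
Integrate over the lines and divide by $P_f(E)$.

**(b)** By (A.7), $|\tau-i_1|/n\le CL/\sqrt n$. Since $\langle p,X_\tau\rangle=1$ and $\langle p,\dot X_\tau\rangle=0$, Taylor's formula gives $\vartheta=\delta_1+O(L^2/n)$.

By typicality, we may restrict attention to lines on which $y_0$ can be chosen with $|T(y_0)|\le C\sqrt{\log n}$. For $|z|\le3A_1h/(n|g_n|)$, Lemma 2 applies to $y_0+zp$, so $\theta_1(z)$ is continuous. Lemma 3(i), with $5h$ in place of $h$, gives
$$\theta_1(z)=\theta_1(0)+ng_nz/A_1+o(h)$$
as long as $|\theta_1(z)-\tau|<5h$. The right side stays within $4h+o(h)$ of $\tau$, so by continuity the relation holds throughout this range.

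Thus $E^+$ agrees, up to a set of relative length $o(1)$, with the segment on which
$$U=\operatorname{sign}(g_n)\{\theta_1(0)-\tau+ng_nz/A_1\}/h$$
lies in $(-1,1)$. On this segment the density of $\mu$ is constant up to a factor $1+o(1)$, because $h\sqrt{\log n/n}\to0$. Also $\Lambda$ is proportional to $e^{xU/\ell+o(1)}$. The segment has $\mu$-measure at least $n^{-C}$, so (A.8) makes the rest of $E$ negligible, both for this $\Delta$ and for $\Delta=0$. Hence $U$ is asymptotically uniform, and $H_n$ has the stated limit.

**(c)** Since $E$ meets $\mathcal G$, the set $M\cap nW_j$ is $\{\tau,\tau+1\}$ or $\{\tau\}$. Let $X_M$ have columns $X_i$, $i\in M$, and let $P_M$ project onto their span. On $E$,
$$\hat\beta_M=(X_M^TX_M)^{-1}(X_M^Ty-L\mathbf s),\qquad R=(\Pi-P_M)y+\text{const}.$$
In each case we exhibit two nonnegative affine functions $G$ on $E$ whose derivatives $\partial_pG$ along $p$ have opposite signs.

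For two knots, take $\hat\beta_{\tau+1}$ and $\hat\beta_\tau$. By (4), their derivatives are $ng_n$ and $\|p\|^2-ng_n$. On $\mathcal G$, both functions are at most $\{1+o(1)\}A_j$.

For one knot, take $-\langle\dot X_\tau,R\rangle$ and $\langle\dot X_{\tau-1},R\rangle$. By (A.4), both are at most $CL/n$ on $\mathcal G$. Their derivatives are $\mp g_n\|(\Pi-P_M)\dot X_\tau\|^2+O(1/n)$. This norm is bounded away from zero, because the second test vector is orthogonal to the columns of $X_M$ and has inner product one with $\dot X_\tau$.

In either case, choose $G$ with $x_n\partial_pG\le0$, and put $\nu=|x_n|\sqrt n/(\sigma^2|\partial_pG|)$. In Lemma 1(a), we then have $\eta_\tau^Tf'=\vartheta+x_n$. On $E\cap\mathcal G$, we have $\nu G\le|x|/\ell+o(1)$. The claim follows. ∎

### A.5 Proof of Theorem 3

Write $p=p_\tau$ and $\beta=n^{r+1/2}Df$. Since $\kappa_n\to0$, we have $B\le1/S$ for large $n$. In this proof, let $\mathcal G$ be the event
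$$\max_i|\langle X_i,\varepsilon\rangle|\le L/2,\qquad \|\Pi\varepsilon\|_\infty+|\langle p,\varepsilon\rangle|\le C\sqrt{\log n}.$$
Its probability is at least $1-n^{-3}$.

For $y\in\mathcal G$ and $y'=y+zp$, we have $R'-\Pi\varepsilon=\sum_i(\beta_i-\hat\beta_i')X_i+zp$. Take the inner product with $R'-\Pi\varepsilon$ and use (3). This gives
$$\tfrac L2\|\hat\beta'\|_1\le\tfrac{3L}2\|\beta\|_1+|z|\,(|\langle p,R'\rangle|+CL). \tag{A.9}$$
At $z=0$ we obtain $\|\hat\beta\|_1\le3B$, and hence $\|R\|_\infty\le C\sqrt{\log n}$.

Suppose that $y$ has a knot of sign $s$ at $\tau$, that $y'\in E_\tau$, and that $0\le sz\le\sqrt n$. Put $d=\|R'-R\|$. By (A.4),
$$|\langle\dot X_\tau,R\rangle|\le CS,\qquad|\langle\dot X_\tau,R'\rangle|\le C(S+d/\sqrt n).$$
Also $z(u_\tau'-u_\tau)\le0$. Thus (A.3) gives $d^2\le C|z|(S+d/\sqrt n)$, and so $d^2\le C|z|S$. Consequently $|\langle p,R'\rangle|\le CL$, and (A.9) gives $\|\hat\beta'\|_1\le C(B+|z|)$.

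Let $b=(S/B)^{1/(2r)}$, so that $S\le b\to0$. Take $\psi=b\,\psi_0\{(\cdot-\tau/n)/b\}$, where $\psi_0$ is smooth, compactly supported and equal to the identity on $[-1,1]$. Pairing $\Pi(\hat f'-\hat f)=zp-(R'-R)$ with $\zeta[\psi]$ gives
$$|g_nz|\le C(B+|z|)b+C\sqrt{|z|S}\,b^{1/2-r}.$$
Since $Bb=Sb^{1-2r}=\kappa_n$, it follows that $|z|\le C\kappa_n$.

Let $H_s$ be the part of $E\cap\mathcal G$ on which the knot at $\tau$ has sign $s$. Put $\Delta=c/\kappa_n\le cn^{1/4}$. On a line meeting $H_+$, let $T_*$ be the infimum of $T$ over $H_+$, and put $\Lambda=e^{\Delta(T-T_*)/\varsigma^2}$. Then $|T_*|\le C\sqrt{\log n}$, and $\Lambda\ge1$ on $H_+$.

Every point of $E$ on this line has $T\le T_*+C\kappa_n$ or $T\ge c'\sqrt n$. For small $c$, we have $\Lambda\le3/2$ on the first part. Its integral over the second part is at most $e^{-c''n}$. By Lemma 1(b),
$$\mu(H_+\cap\{\eta_\tau^Tf+\Delta/\sqrt n\notin\mathcal I\})\le\tfrac32\alpha\,\mu(E)+e^{-c''n}.$$
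The same bound holds for $H_-$ with $-\Delta$. Integrate both bounds, and add the conditional probability $\alpha$ of missing $\eta_\tau^Tf$. With conditional probability at least $1-4\alpha-o(1)$, the interval contains two points $\Delta/\sqrt n$ apart. ∎

### A.6 Proof of Theorem 4

**(a)** We use a likelihood ratio form of Markov's inequality, in the spirit of Wasserman et al. (2020). For a fixed probe $v$, let
$$H_v=\{y\in E_\tau:\ y+v\in E_\tau,\ \langle v,f-y\rangle>Q(v)\}.$$
On $H_v$, translation by $v$ multiplies the Gaussian density by at least $2\mathcal N/\alpha$. Since $H_v+v\subseteq E_\tau$, we get $P_f(H_v\mid E_\tau)\le\alpha/(2\mathcal N)$. Outside the union of these events, the identity $\pm L\eta=\omega v+v^\pm/\gamma$ gives
$$\pm\langle\eta,f-y\rangle\le\{\omega Q(v)+Q(v^\pm)/\gamma\}/L$$
for every admissible pair.

For the cap $K_0$, we use the observation behind the global procedures of Liu et al. (2018) and Mehrizi and Chenouri (2021). Suppose neither $y$ nor $y+zD^Te_\tau$ has a knot at $\tau$. The two objectives differ by a constant on $\{f:(Df)_\tau=0\}$, so the fits coincide. Then (3) forces $|z|\le2\lambda$. Since $\|D^Te_\tau\|\le2^{r+1}$, it follows that
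$$P_f(E_\tau)\ge2\Phi(-2^{r+1}\lambda/\sigma),$$
where $\Phi$ is the standard normal distribution function. The bound $\Phi(-a-b)\le e^{-b^2/2}\Phi(-a)$ for $a,b\ge0$ now gives $P_f(|\eta^T\varepsilon|>K_0\mid E_\tau)\le\alpha/2$. This proves validity.

**(b)** By (3), adding $zX_\tau$ to $y$ adds $z$ to a nonzero $\hat\beta_\tau$, as long as its sign is retained. Integrating along this direction gives
$$P_f(0<|\hat\beta_\tau|<n^{-r-2})\le Cn^{-r-2}.$$
The union of these events and $\mathcal G^c$ has probability $O(n^{-r-1})$. Because of the cap $K_0$, it contributes $o(L)$ to the expectation. Fix $y$ outside this union and a knot $\tau\in nW_j$. We show that $K_+\le CL$. Replacing $\eta$ by $-\eta$ gives the same bound for $K_-$.

*Planting a knot.* The limit of $t\mapsto\langle X_{nt},w_j\rangle$ has value zero and derivative one at $t_j$. We can therefore fix a block $[a,b]$, of length proportional to $n$ and at distance proportional to $n$ from every $nt_k$, on which $\langle X_i,w_j\rangle\ge c$. By Lemma 2, it contains no knot of $y$.

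For $s=\pm1$, let
$$\kappa_s=\min_{a<i<b}\frac{1-su_i/L}{\psi_i}\in[0,2],$$
let $k_s$ attain the minimum, and put $v_s=sL(\kappa_s\zeta_{ab}+X_{k_s})$. The coefficients $\hat\beta+sLe_{k_s}$ and the residual $R+sL\kappa_s\zeta_{ab}$ satisfy (3) for the data $y+v_s$. In particular, $\hat\beta_\tau$ is unchanged.

The map $y\mapsto\hat\beta_\tau$ is $Cn^{r+1/2}$-Lipschitz. Rounding $\kappa_s$ to $\Gamma$ thus changes $\hat\beta_\tau$ by $o(n^{-r-2})$ and preserves the knot. Since $\langle w_j,\zeta_{ab}\rangle=0$, the rounded probes satisfy
$$y+v_s\in E_\tau,\qquad\|v_s\|\le CL,\qquad s\langle w_j,v_s\rangle\ge cL .$$

*Choosing the second probe.* For $|z|\le z_0=(1+\|w_j\|)/c$, define
$$v^+(z)=\gamma(L\eta-|z|\,v_{\operatorname{sign}z}),$$
with $\operatorname{sign}0=1$. Choose $\gamma\in\Gamma$ bounded away from zero, but so small that $N\{v^+(z)\}\le\rho_1L$ throughout. Apply (A.7) to $y$ and to $y+v^+(z)$, and recall that $|\theta_j(y)-\tau|<1$. We obtain
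$$A_j\{\theta_j(y+v^+(z))-\tau\}/n=\langle w_j,v^+(z)\rangle+o(L).$$
The inner product is at least $\gamma L$ at $-z_0$ and at most $-\gamma L$ at $z_0$. By continuity, $\theta_j=\tau$ for some $z$. At that point $|\hat\beta_\tau|=|\hat a_j|\ge c\sqrt n$, so rounding $\omega=|z|$ to $\Gamma$ preserves the knot.

We have found an admissible pair with norms $O(L)$ and with $\omega$ and $1/\gamma$ bounded. Since $\log\mathcal N=O(\log n)$,
$$K_+\le C(L^2+\log n)/L\le CL.$$

**(c)** Put
$$m_n=A_j(\tau-i_j)/n+L\langle w_j,\bar p\rangle,\qquad Z=\langle w_j,\varepsilon\rangle-m_n.$$
On $E\cap\mathcal G$, (A.7) gives $|Z|\le CL^{3/2}n^{-1/4}=o(1/L)$. This set is nonempty, so $|m_n|\le CL$.

Let $f'=f+c_1Lw_j$. The likelihood ratio of $P_{f'}$ to $P_f$ is proportional to $\Lambda=\exp(c_1LZ/\sigma^2)$, which equals $1+o(1)$ on $E\cap\mathcal G$. For small fixed $c_1$, the Cauchy–Schwarz inequality gives
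$$\mathbb E_f(\Lambda;\mathcal G^c)\le\exp(Cc_1L^2-c_*L^2/2)\le e^{-c_*L^2/4}=o\{P_f(E)\}.$$
Hence the total variation distance between $P_{f'}(\cdot\mid E)$ and $P_f(\cdot\mid E)$ tends to zero. A valid interval therefore contains both $\eta_\tau^Tf$ and $\eta_\tau^Tf'$ with conditional probability at least $1-2\alpha-o(1)$.

By (4), $\langle p_\tau,w_j\rangle\to g(t_j)\ne0$. The two points are thus $c_1\{|g(t_j)|+o(1)\}L/\sqrt n$ apart, and $L/\sqrt n=\lambda/n^{r+1}$. ∎
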